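# Identification with and without non-Gaussianity in structural smooth transition vector autoregressive models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that structural smooth transition vector autoregressive models with continuous transition weights generically pose the same identification problem as linear structural vector autoregressions. For any number of regimes and any finite-variance shocks, the weights and the conditional covariances determine the regime-specific impact matrices up to one common orthogonal matrix, outside a null set of parameter values. If the shocks are independent and at most one is Gaussian, the impact matrices are identified at every parameter value. The weights are identified when they are logistic and, under rank conditions, when their form is unknown. For the two-regime logistic model, we give a necessary and sufficient condition that allows any number of Gaussian shocks. For exogenous weights, we correct a known condition and show that with $M$ regimes, $2M$ generic weight vectors identify every parameter value by non-Gaussianity, whereas $2M-1$ do not.

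## 1 Introduction

Smooth transition vector autoregressive (STVAR) models are widely used to study how the effects of economic shocks depend on the state of the economy (see Kilian and Lütkepohl, 2017, Chapter 18). State dependence appears to make the shocks harder to identify. In a linear structural vector autoregression (SVAR), the covariance matrix determines the impact matrix up to one orthogonal matrix, whereas a regime-switching model has one such matrix for each state. Identifying restrictions are therefore usually repeated in every regime.

Two lines of research avoid this repetition. The first exploits the distribution of the shocks. Independent shocks, at most one of which is Gaussian, identify a linear SVAR (Comon, 1994; Lanne, Meitz, and Saikkonen, 2017), and the non-Gaussian shocks remain identified when several others are Gaussian (Maxand, 2020). Morioka, Hälvä, and Hyvärinen (2021) and Virolainen (2026) treat fully nonlinear models whose shocks follow an exponential family modulated by an auxiliary variable. The second line exploits the structure of the model. Duffy and Mavroeidis (2026) show that SVARs that are nonlinear in the current endogenous variables are identified up to a single orthogonal matrix. They do not cover general impact matrices driven by a predetermined state.

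The work closest to ours is Virolainen (2024), who specifies the impact matrix of an STVAR model as a weighted sum of regime-specific matrices. His main result, Proposition 1, states that these matrices are identified outside an unspecified null set. It requires independent and identically distributed (IID) shocks with independent components, at most one Gaussian component, distinct autoregressive parameters across regimes, and either two-regime logistic or exogenous weights.

This paper strengthens that result in three ways. First, under the same distributional assumption, the null set is empty for continuous weights, with any number of regimes and without distinct autoregressive parameters. Second, neither independence nor non-Gaussianity is needed to link the regimes. Second moments alone generically identify all the impact matrices up to one common orthogonal matrix (Theorem 1), so restrictions in one regime identify the others. For logistic weights with a common scale parameter, which include the two-regime model, we find the exceptional set exactly (Theorem 2). Third, for exogenous weights, we show that the conditions of Virolainen (2024) do not suffice, and we determine how much variation the weights need (Theorem 3).

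Several of our tools have earlier sources. When the weights are rational functions of one variable, our question concerns the real square factorizations of a matrix polynomial. Hanselka and Sinn (2019) classify these using poles of rational orthogonal matrices and isotropic subspaces, and generic uniqueness in that case can be deduced from their Theorem 4.1 and Lemma 2.5. We use the same objects to obtain an explicit criterion and to handle arbitrary continuous weights. The equivalent models in Theorem 2 come from a real-line version of root flipping (cf. Lippi and Reichlin, 1994). Theorem 3 is related to real phase retrieval (Balan, Casazza, and Edidin, 2006) and unlabeled sensing (Unnikrishnan, Haghighatshoar, and Vetterli, 2018; Dokmanić, 2019). The results there do not apply directly, because our measurement matrix has a Kronecker structure.

Section 2 sets up the reduced form. Section 3 introduces the structural model and presents the identification results, and Section 4 concludes. All proofs are in the appendix.

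## 2 Reduced form STVAR models

Let $y_t$ be a time series of dimension $d\ge2$, let $\mathcal F_{t-1}$ be the $\sigma$-algebra generated by its past, and let $x_t=(y_{t-1},\dots,y_{t-p})\in\mathbb R^{dp}$. With $M\ge2$ regimes, the model is

$$y_t=\mu(x_t)+u_t,\qquad \mu(x)=\sum_{m=1}^M\alpha_m(x)(\phi_m+A_mx),\tag{2.1}$$

where $\phi_m\in\mathbb R^d$, $A_m\in\mathbb R^{d\times dp}$, and $u_t$ is a martingale difference sequence. The transition weights $\alpha(x)=(\alpha_1(x),\dots,\alpha_M(x))$ sum to one, and $\mathcal A\subset\mathbb R^M$ denotes the set of their values. A prime always denotes transposition without complex conjugation.

We call the weights *logistic* if

$$\alpha_m(x)=G_{m-1}(z)-G_m(z),\qquad G_m(z)=[1+\exp\{-\gamma_m(z-c_m)\}]^{-1}\quad(1\le m<M),\tag{2.2}$$

where $G_0=1$, $G_M=0$, $c_1<\dots<c_{M-1}$, $\gamma_m>0$, and the switching variable $z$ is a coordinate of $x$. For $M=2$, these are the usual logistic weights.

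We call the weights *anchored* if they are nonnegative and $\sup_x\alpha_m(x)=1$ for every $m$. Anchored weights have no prescribed form. The requirement is only that each regime is reached, at least in a limit.

## 3 Structural STVAR models identified with and without non-Gaussianity

### 3.1 Structural STVAR models

Following Virolainen (2024), we relate the innovations to the structural shocks $e_t$ by

$$u_t=B(\alpha(x_t))e_t,\qquad B(a)=\sum_{m=1}^Ma_mB_m,\tag{3.1}$$

and collect the $d\times d$ impact matrices in $\mathbf B=[B_1:\dots:B_M]$. For shocks with identity covariance matrix, the conditional covariance matrix of $y_t$ is

$$\Omega(x)=\sum_{m=1}^M\sum_{n=1}^M\alpha_m(x)\alpha_n(x)B_mB_n'.\tag{3.2}$$

The cross terms in (3.2) generally change when the impact matrix of one regime is rotated relative to another. This is the information that links the regimes.

**Assumption 1.**

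(i) $E[e_t|\mathcal F_{t-1}]=0$ and $E[e_te_t'|\mathcal F_{t-1}]=I_d$.

(ii) The functions $\alpha_1,\dots,\alpha_M$ are continuous and linearly independent.

(iii) Either $B(\alpha(x))$ is invertible for every $x$, or the weights are real-analytic and $B(\alpha(x))$ is invertible for some $x$.

(iv) For some $t$, the lag vector $x_t$ has a density that is positive almost everywhere.

The next assumption is optional, and we give results both with and without it.

**Assumption 2.** Conditionally on $x_t$, the components of $e_t$ are mutually independent, the last $g$ are Gaussian, and the others are non-Gaussian. The number $g\in\{0,\dots,d\}$ is constant.

Assumption 2 lets the shapes of the shock distributions depend on the state. The logistic model of Virolainen (2024) is a special case of Assumptions 1 and 2 with $g\le1$.

To treat all cases together, let $k$ be the number of shocks that the distributional assumptions cannot separate from one another:

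$$k=\begin{cases}0&\text{if Assumption 2 is imposed and } g\le1,\\ g&\text{if Assumption 2 is imposed and } g\ge2,\\ d&\text{if Assumption 2 is not imposed.}\end{cases}$$

Partition every impact matrix as $B=[B^N:B^G]$, where $B^G$ consists of the last $k$ columns. Let $\mathcal Q_k$ be the group of matrices $\operatorname{diag}(P,O)$, where $P$ is a signed permutation matrix of order $d-k$ and $O$ is an orthogonal matrix of order $k$.

A competing model is marked with tildes. It satisfies the same assumptions as the true model, with its own $\tilde M$ and $\tilde g$. Two models are *observationally equivalent* if they give the observed process the same law. We say that $\mathbf B$ is *identified up to $\mathcal Q_k$* if every observationally equivalent model satisfies

$$\tilde B_m=B_mQ,\quad m=1,\dots,M,\qquad\text{for a single } Q\in\mathcal Q_k.\tag{3.3}$$

The shocks then satisfy $\tilde e_t=Q'e_t$. No stronger conclusion is possible, because every such transformation leaves the process unchanged. For $k=0$, (3.3) is identification up to a common ordering and common signs of the shocks.

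### 3.2 Identification of the transition weights

The first lemma describes what can be learned at a given state. It also shows that the ordering and signs of the non-Gaussian shocks cannot change from one state to another.

**Lemma 1.** *Consider two observationally equivalent models satisfying Assumption 1, and possibly Assumption 2. Then $\tilde\mu=\mu$, $\tilde\Omega=\Omega$, and $\tilde k=k$. For almost every $x$, there is $Q(x)\in\mathcal Q_k$ with $\tilde B(\tilde\alpha(x))=B(\alpha(x))Q(x)$. Moreover, a single signed permutation matrix $P$ satisfies*

$$\tilde B^N(\tilde\alpha(x))=B^N(\alpha(x))P\quad\text{for all }x.\tag{3.4}$$

The proof is in Appendix A.1. The statement for a fixed $x$ is the standard argument of independent component analysis (Comon, 1994; Maxand, 2020). The next lemma gives three ways to identify the weights.

**Lemma 2.** *Consider two observationally equivalent models satisfying Assumption 1, and suppose that one of the following conditions holds.*

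*(a) Both models have logistic weights, and in neither model do two adjacent regimes have the same $(\phi_m,A_m,B_m)$.*

*(b) Both models satisfy Assumption 2 and have anchored weights, $\tilde M\le M$, and $B_1^N,\dots,B_M^N$ are affinely independent.*

*(c) Both models have anchored weights, $\tilde M\le M$, no nonzero polynomial in $\alpha_1,\dots,\alpha_{M-1}$ vanishes identically, and the matrices $B_mB_n'+B_nB_m'$, $m\le n$, are linearly independent.*

*Then $\tilde M=M$ and $\tilde\alpha=\alpha$, after relabeling the regimes in cases (b) and (c). In case (a), the switching variable and all $c_m,\gamma_m,\phi_m,A_m$ also coincide.*

The proof is in Appendix A.2. Case (a) reads the parameters from the complex poles of the logistic function, as Fefferman (1994) does for neural networks. Noh and Lee (2016) give related results for univariate conditional means. Case (b) uses the simplex geometry familiar from nonnegative matrix factorization (Donoho and Stodden, 2003).

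None of the three conditions requires the autoregressive parameters to differ across regimes. The rank condition in (b) holds for almost every $\mathbf B$ if $M\le d(d-k)+1$, and for $M=2$ and $k=0$ it reads $B_1\ne B_2$. The rank condition in (c) holds for almost every $\mathbf B$ if $M\le d$. Indeed, its failure is a polynomial condition, and it holds when $B_m$ has the $m$th unit vector as its first column and zeros elsewhere. In cases (b) and (c), the autoregressive parameters are identified exactly when the functions $\alpha_m(x)$ and $\alpha_m(x)x_j$ are linearly independent, since $\mu$ is linear in these parameters.

### 3.3 Identification of the shocks

From now on, saying that the weights are identified means that every observationally equivalent model has $\tilde\alpha=\alpha$. This holds if the weights are known or if Lemma 2 applies. The remaining question is whether $Q(x)$ in Lemma 1 can vary with $x$.

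The answer depends on $B(a)$ at complex values of $a$. A nonzero vector $v\in\mathbb C^k$ is *isotropic* if $v'v=0$, that is, if its real and imaginary parts are orthogonal and have equal length.

Let $X$ be the common zero set, in the complex projective space $\mathbb P^{M-1}$, of all quadratic forms that vanish on $\mathcal A$. A *chain* consists of nonzero real vectors $a^0,\dots,a^r$ that span $\mathbb R^M$, called nodes, and irreducible projective curves $C_1,\dots,C_r\subset X$ such that $C_j$ passes through $a^{j-1}$ and $a^j$.

**Condition 1.** There is a chain such that $B(a^j)$ is invertible at every node, and $B^G(a)v\ne0$ for every point $a$ of its curves and every isotropic $v\in\mathbb C^k$.

If the products $\alpha_m\alpha_n$, $m\le n$, are linearly independent, then $X=\mathbb P^{M-1}$. The nodes can then be the unit vectors and the curves can be lines, and checking this chain takes $M-1$ eigenvector computations.

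Our main result is the following theorem, proved in Appendix A.3.

**Theorem 1.** *Consider the model (2.1) and (3.1) with any number of regimes. Suppose that Assumption 1 holds and that the weights are identified.*

*(i) Under Assumption 2 with $g\le1$, every $\mathbf B$ is identified up to a common ordering and common signs of the columns. With $g\ge2$, the same is true of the non-Gaussian columns $B_1^N,\dots,B_M^N$.*

*(ii) If $k\ge2$ and Condition 1 holds, then $\mathbf B$ is identified up to $\mathcal Q_k$.*

*(iii) For any weights satisfying Assumption 1(ii) and any $2\le k\le d$, Condition 1 holds for all $\mathbf B$ outside the zero set of a nonzero polynomial, and hence almost everywhere.*

Part (i) and Lemma 2(a) contain the logistic case of Proposition 1 in Virolainen (2024), with no exceptional set. Parts (ii) and (iii) with $k=d$ use nothing about the shocks beyond their first two conditional moments. Continuity of the weights cannot simply be dropped. In a threshold model, the cross terms of (3.2) vanish and each regime has its own rotation.

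Condition 1 is only sufficient in general. An exact criterion is available for logistic weights with a common scale parameter $\gamma_m=\gamma$, which is no restriction when $M=2$. Put $w=e^{\gamma z}$ and $\kappa_m=e^{\gamma c_m}$. Then $G_m=w/(w+\kappa_m)$, so the weight vector is a rational function $a(w)$ with only real poles.

**Theorem 2.** *Consider the class of logistic models that satisfy Assumption 1, and possibly Assumption 2, and have distinct adjacent regimes as in Lemma 2(a). Suppose that the true model has a common scale parameter. Then $\mathbf B$ is identified up to $\mathcal Q_k$ if and only if*

$$B^G(a(w))v\ne0\quad\text{for every } w\in\mathbb C\setminus\mathbb R\text{ and every isotropic } v\in\mathbb C^k.\tag{3.5}$$

*For $M=2$, condition (3.5) fails if and only if*

$$B_2^GV=\rho\,B_1^GV\begin{bmatrix}\cos\theta&\sin\theta\\-\sin\theta&\cos\theta\end{bmatrix}\tag{3.6}$$

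*for some $V\in\mathbb R^{k\times2}$ with $V'V=I_2$, some $\rho>0$, and some $\theta\notin\pi\mathbb Z$.*

The proof is in Appendix A.4. With two regimes, there is thus only one obstruction. The regime change must act on some plane of the last $k$ shocks as a rotation combined with a uniform rescaling. No such plane exists when $k=0$, and (3.6) is also impossible if $B_1$ is invertible and $B_1^{-1}B_2$ has only real eigenvalues.

For an example of failure, let $d=k=2$ and

$$J=\begin{bmatrix}0&-1\\1&0\end{bmatrix}.$$

The pairs $(B_1,B_2)=(I_2,J)$ and $(I_2,-J)$ both give $\Omega=(\alpha_1^2+\alpha_2^2)I_2$, but they are not related by (3.3).

### 3.4 Identification with exogenous weights

Suppose now that the weights form a known nonrandom sequence $\alpha_t$ in the unit simplex, and let $\mathcal A$ be the set of its values. This set may be finite, so the preceding results do not apply. We call $\mathbf B$ *admissible* if $B(a)$ is invertible for every $a\in\mathcal A$.

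Proposition 1 of Virolainen (2024) asserts identification almost everywhere if $\mathcal A$ spans $\mathbb R^M$ and contains a vector with no zero entry. These conditions are not enough. Let $\alpha_t$ alternate between $(1,0)$ and $(\frac12,\frac12)$, let the shocks be independent standardized Student $t$ variables, and put

$$\tilde B_1=B_1,\qquad\tilde B_2=-2B_1-B_2.$$

The impact matrix is unchanged at the first weight vector and changes sign at the second. The models are therefore observationally equivalent for every admissible $\mathbf B$, whatever normalization is imposed on $B_1$. The proof in Virolainen (2024) rules out only competitors whose regime matrices are signed column permutations of the true ones, and $\tilde B_2$ is generally not of that form.

To state the correct condition, call $\mathcal A$ *separable* if it can be split into two nonempty sets whose linear spans intersect only at zero. Call the shocks *symmetric* if all $e_{it}$ are IID with a symmetric non-Gaussian distribution and $e_t$ is independent of $\mathcal F_{t-1}$.

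**Theorem 3.** *Suppose that the weights are exogenous, $\mathcal A$ spans $\mathbb R^M$, and Assumptions 1(i) and 2 hold with $g\le1$. Identification refers to admissible $\mathbf B$ and is up to $\mathcal Q_0$.*

*(i) If $\mathcal A$ is not separable, almost every $\mathbf B$ is identified. If $\mathcal A$ is separable and the shocks are symmetric, no $\mathbf B$ is identified.*

*(ii) For almost every choice of $2M$ vectors in the simplex, every $\mathbf B$ is identified whenever $\mathcal A$ contains them. If $\mathcal A$ consists of $2M-1$ vectors, any $M$ of which are linearly independent, and the shocks are symmetric, some $\mathbf B$ is not identified.*

*(iii) If $M=2$ and $\mathcal A$ has at least five elements, every $\mathbf B$ is identified. Five cannot be replaced by four.*

The proof is in Appendix A.5. Any $M$ linearly independent vectors form a separable set, whereas $M+1$ generic vectors do not. The number of generic weight vectors required is therefore $M+1$ for almost every parameter value and $2M$ for every parameter value. Neither number depends on $d$.

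### 3.5 Labeling the shocks and combining identifying information

Under (3.3), the data determine which column of one regime corresponds to which column of another. Economic information is then needed only to choose $Q$, as in a linear SVAR, and it may come from a single regime. The following corollary, proved in Appendix A.6, gives two examples.

**Corollary 1.** *Suppose that Assumption 1 holds, the weights are identified, and Condition 1 holds with $k=d$.*

*(a) If $B_1$ is restricted to be lower triangular with a positive diagonal, then $B_1,\dots,B_M$ are uniquely identified.*

*(b) If, for a given $t$, the unconditional distribution of $e_t$ is restricted to have independent components, at most one of them Gaussian, then $\mathbf B$ is identified up to $\mathcal Q_0$.*

*Moreover, for each fixed invertible $B_1$, Condition 1 holds for almost every $(B_2,\dots,B_M)$.*

By (a), a recursive ordering that is credible only in normal times also identifies the unrestricted impact effects in a crisis regime. Imposing the ordering in the other regimes is overidentifying.

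## 4 Conclusion

When the impact matrix is a continuously weighted sum of regime-specific matrices, and the weights are identified, the transitions generically leave only one orthogonal matrix undetermined. Non-Gaussianity is one way to determine that matrix, and it also removes all exceptional parameter values. We have characterized these values exactly for logistic weights with a common scale parameter, and we have found sharp requirements for exogenous weights.

The results rely on the specification (3.1). They do not apply to models that specify only the conditional covariance matrix as a weighted sum. They also concern the population, and we make no claim about the strength of identification in samples with few transition periods. An exact criterion for general weights with $k\ge2$ remains open.

## References

Balan R., Casazza P., Edidin D. (2006). "On signal reconstruction without phase." *Applied and Computational Harmonic Analysis*, 20(3), 345–356.

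Comon P. (1994). "Independent component analysis, a new concept?" *Signal Processing*, 36(3), 287–314.

Dokmanić I. (2019). "Permutations unlabeled beyond sampling unknown." *IEEE Signal Processing Letters*, 26(6), 823–827.

Donoho D., Stodden V. (2003). "When does non-negative matrix factorization give a correct decomposition into parts?" *Advances in Neural Information Processing Systems*, 16.

Duffy J. A., Mavroeidis S. (2026). "Identification in (endogenously) nonlinear SVARs is easier than you think." arXiv:2604.07718.

Fefferman C. (1994). "Reconstructing a neural net from its output." *Revista Matemática Iberoamericana*, 10(3), 507–555.

Hanselka C., Sinn R. (2019). "Positive semidefinite univariate matrix polynomials." *Mathematische Zeitschrift*, 292, 83–101. Numbering follows arXiv:1707.08261.

Kagan A. M., Linnik Y. V., Rao C. R. (1973). *Characterization Problems in Mathematical Statistics*. Wiley.

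Kilian L., Lütkepohl H. (2017). *Structural Vector Autoregressive Analysis*. Cambridge University Press.

Lanne M., Meitz M., Saikkonen P. (2017). "Identification and estimation of non-Gaussian structural vector autoregressions." *Journal of Econometrics*, 196(2), 288–304.

Lippi M., Reichlin L. (1994). "VAR analysis, nonfundamental representations, Blaschke matrices." *Journal of Econometrics*, 63(1), 307–325.

Maxand S. (2020). "Identification of independent structural shocks in the presence of multiple Gaussian components." *Econometrics and Statistics*, 16, 55–68.

Morioka H., Hälvä H., Hyvärinen A. (2021). "Independent innovation analysis for nonlinear vector autoregressive process." *Proceedings of the 24th International Conference on Artificial Intelligence and Statistics*.

Mumford D. (1970). *Abelian Varieties*. Oxford University Press.

Noh J., Lee S. (2016). "On the identifiability conditions in some nonlinear time series models." *REVSTAT*, 14(4), 395–413.

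Unnikrishnan J., Haghighatshoar S., Vetterli M. (2018). "Unlabeled sensing with random linear measurements." *IEEE Transactions on Information Theory*, 64(5), 3237–3253.

Virolainen S. (2024). "Identification by non-Gaussianity in structural smooth transition vector autoregressive models." arXiv:2404.19707. Numbering follows the revised version with this title.

Virolainen S. (2026). "A fully nonlinear structural vector autoregressive model identified via independent innovation analysis." arXiv:2608.03486.

## Appendix A Proofs

### A.1 Proof of Lemma 1

We use the Darmois–Skitovich theorem (Kagan, Linnik, and Rao, 1973, Theorem 3.1.1). It states that if $\xi_1,\dots,\xi_d$ are independent and the sums $\sum_ja_j\xi_j$ and $\sum_jb_j\xi_j$ are independent, then $\xi_j$ is Gaussian whenever $a_jb_j\ne0$.

**Part 1.** By Assumption 1(iv), the two conditional laws of $y_t$ given $x_t=x$ agree for almost every $x$. By continuity, $\tilde\mu=\mu$ and $\tilde\Omega=\Omega$ everywhere. A nonzero real-analytic function has a null zero set, so Assumption 1(iii) makes $B(\alpha(x))$ invertible almost everywhere. Hence, for almost every $x$, the matrix $Q(x)=B(\alpha(x))^{-1}\tilde B(\tilde\alpha(x))$ is orthogonal, and $Q(x)\tilde e_t$ has the same conditional law as $e_t$. Without Assumption 2, this proves the lemma.

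Under Assumption 2, let $\tilde e_{jt}$ be non-Gaussian. Applying the Darmois–Skitovich theorem to each pair of rows of $Q(x)$ shows that column $j$ has only one nonzero entry, say in row $i$. By orthogonality, this entry is $\pm1$ and the rest of row $i$ is zero. Thus $e_{it}$ is conditionally distributed as $\pm\tilde e_{jt}$ and is non-Gaussian. Different $j$ give different $i$, so $d-\tilde g\le d-g$. Exchanging the models gives $\tilde g=g$, and it follows that $Q(x)\in\mathcal Q_k$.

**Part 2.** For each signed permutation matrix $P$, let $E_P$ be the closed set of $x$ at which the equality in (3.4) holds. The finitely many sets $E_P$ cover almost all of $\mathbb R^{dp}$, and therefore all of it.

If $\Omega(x)$ is invertible everywhere, then $B^N(\alpha(x))$ has full column rank and the sets $E_P$ are disjoint. Since $\mathbb R^{dp}$ is connected, one of them is the whole space. Otherwise, Assumption 1(iii) forces both models to have real-analytic weights. Some $E_P$ has positive measure, and by analyticity it is the whole space. ∎

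### A.2 Proof of Lemma 2

**Case (a).** Put $D_m=B_{m+1}-B_m$ and $\delta_m(x)=\phi_{m+1}-\phi_m+(A_{m+1}-A_m)x$. Then

$$\mu(x)=\phi_1+A_1x+\sum_{m<M}G_m(z)\delta_m(x),\qquad B(\alpha(x))=B_1+\sum_{m<M}G_m(z)D_m.$$

Write $x=(z,\xi)$, where $\xi$ collects the other coordinates. For fixed real $\xi$, the functions $\mu$ and $\Omega$ extend uniquely to meromorphic functions of $z\in\mathbb C$. The poles of $G_m$ are simple, have residue $1/\gamma_m$, and form the set

$$Z_m=c_m+\mathrm i\pi(2\mathbb Z+1)/\gamma_m.$$

These sets are disjoint because the $c_m$ are distinct.

At $z_0\in Z_m$, the coefficient of $(z-z_0)^{-2}$ in $\Omega$ is $\gamma_m^{-2}D_mD_m'$, which is nonzero if $D_m\ne0$. The residue of $\mu$ is $\gamma_m^{-1}\delta_m(z_0,\xi)$. A real affine function of $z$ is determined by its value at one nonreal point. As $\xi$ varies, these residues therefore determine $\delta_m$, and they all vanish only if $\delta_m=0$.

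Adjacent regimes are distinct, so the points that are poles of $(\mu,\Omega)$ for some $\xi$ form exactly $\bigcup_mZ_m$. As a function of any other single coordinate, $(\mu,\Omega)$ is affine and has no poles. Thus $(\mu,\Omega)$ determines the switching variable and $\bigcup_mZ_m$. The real parts of the poles give $M$ and the $c_m$, and the imaginary parts give the $\gamma_m$. The residues give the $\delta_m$, and then $\mu$ gives $\phi_1$ and $A_1$.

**Case (b).** For anchored weights, the closed convex hull of $\mathcal A$ is the unit simplex. Taking closed convex hulls over $x$ in (3.4) gives

$$\operatorname{conv}\{\tilde B_1^N,\dots,\tilde B_{\tilde M}^N\}=\operatorname{conv}\{B_1^NP,\dots,B_M^NP\}.$$

The right side is a simplex with $M$ vertices, each of which must be one of the $\tilde B_m^N$. Since $\tilde M\le M$, we get $\tilde M=M$ and, after relabeling, $\tilde B_m^N=B_m^NP$. Barycentric coordinates are unique, so (3.4) gives $\tilde\alpha=\alpha$.

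**Case (c).** By (3.2) and the rank condition, each product $\alpha_m\alpha_n$ is a fixed linear function of $\Omega=\tilde\Omega$. Hence $\alpha_m\alpha_n=q_{mn}(s)$, where $s=(\tilde\alpha_1,\dots,\tilde\alpha_{\tilde M-1})$ and $q_{mn}$ is a polynomial of degree at most two. Summing over $n$ gives $\alpha_m=p_m(s)$ with $p_m=\sum_nq_{mn}$.

Let $S\subset\mathbb R^{\tilde M-1}$ be the smallest algebraic set containing the values of $s$. If $\dim S<M-1$, its image under $(p_1,\dots,p_{M-1})$ lies in a proper algebraic subset of $\mathbb R^{M-1}$, contrary to assumption. Therefore $\tilde M=M$ and $S=\mathbb R^{M-1}$.

It follows that $p_m^2=q_{mm}$ as polynomials, so each $p_m$ is affine. Thus $\alpha$ is an affine function of $\tilde\alpha$. Both sets of weights are anchored, so this function maps the unit simplex onto itself and hence permutes its vertices. ∎

### A.3 Proof of Theorem 1

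We first show that a varying rotation can have a pole only where the impact matrix has an isotropic null vector.

**Lemma A.1.** *Let $H(\zeta)$ and $\tilde H(\zeta)$ be $d\times d$ matrices that are holomorphic on a disc around $0$, with $\det H\not\equiv0$. Suppose that $HH'=\tilde H\tilde H'$ and $\tilde H^N=H^NP$ for a constant signed permutation matrix $P$. If $Q=H^{-1}\tilde H$ has a pole at $0$, then $H^G(0)v=0$ for some isotropic $v\in\mathbb C^k$.*

*Proof.* We have $QQ'=I_d$, and hence $Q'Q=I_d$. The first $d-k$ columns of $Q$ consist of $P$ above a zero block. The upper right block of $Q'Q=I_d$ then shows that $Q=\operatorname{diag}(P,O)$ with $O'O=I_k$.

Write $O(\zeta)=\zeta^{-n}(R+\zeta R_1+\cdots)$ with $n\ge1$ and $R\ne0$. The coefficient of $\zeta^{-2n}$ in $O'O=I_k$ gives $R'R=0$. Since $H^GO=\tilde H^G$ is holomorphic, its coefficient of $\zeta^{-n}$ gives $H^G(0)R=0$. Any nonzero column of $R$ is the required vector. ∎

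Now consider an observationally equivalent model. Since $\tilde\alpha=\alpha$ and the weights are linearly independent, (3.4) gives

$$\tilde B_m^N=B_m^NP,\qquad m=1,\dots,M.\tag{A.1}$$

**Part (i).** This is (A.1), because $B^N=B$ when $g\le1$.

**Part (ii).** The entries of $B(a)B(a)'-\tilde B(a)\tilde B(a)'$ are quadratic forms in $a$ that vanish on $\mathcal A$. They therefore vanish on $X$.

Fix a curve $C_j$ of the chain. Its normalization $\hat C_j$ is a compact connected Riemann surface that maps holomorphically onto $C_j$. The matrix $Q(a)=B(a)^{-1}\tilde B(a)$ is rational and homogeneous of degree zero in $a$, and it is defined at the nodes. It thus defines a meromorphic matrix function on $\hat C_j$.

Near any point of $\hat C_j$, choose a local coordinate $\zeta$ and a holomorphic representative $a(\zeta)\in\mathbb C^M\setminus\{0\}$ of the map to $C_j$. By (A.1), Lemma A.1 applies to $H=B(a(\zeta))$ and $\tilde H=\tilde B(a(\zeta))$. Condition 1 then shows that $Q$ has no pole.

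A holomorphic function on a compact connected Riemann surface is constant, so $Q(a^{j-1})=Q(a^j)$ for every $j$. Hence one real matrix $Q$ satisfies $\tilde B(a^j)=B(a^j)Q$ at all nodes. The nodes span $\mathbb R^M$, so $\tilde B_m=B_mQ$ for all $m$. By Lemma 1, $Q\in\mathcal Q_k$.

**Part (iii).** We first construct a chain that depends only on the weights. The elements of $\mathcal A$ sum to one, so they represent distinct points of $X$. Let $X_1,\dots,X_l$ be the irreducible components of $X$. Call two points of $\mathcal A$ linked if they are joined by a finite sequence in $\mathcal A$ in which consecutive points lie in a common component.

There are finitely many classes of linked points, and each is a union of some of the relatively closed sets $\mathcal A\cap X_i$. As a continuous image of $\mathbb R^{dp}$, the set $\mathcal A$ is connected, so there is only one class. By Assumption 1(ii), $\mathcal A$ contains a basis of $\mathbb R^M$. Linking the basis vectors in turn gives nodes $a^0,\dots,a^r$ such that consecutive nodes are distinct and lie in a common component. Any two distinct points of an irreducible projective variety lie on an irreducible projective curve in that variety (Mumford, 1970, lemma in Section 6). This supplies the curves $C_j$.

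The isotropic vectors form a quadric $\mathcal V\subset\mathbb P^{k-1}$ of dimension $k-2$. Consider

$$\mathcal I_j=\{(a,v,\mathbf B)\in C_j\times\mathcal V\times\mathbb C^{d\times dM}:B^G(a)v=0\}.$$

For fixed nonzero $a$ and $v$, the linear map $\mathbf B\mapsto B^G(a)v$ is onto $\mathbb C^d$. Therefore

$$\dim\mathcal I_j=1+(k-2)+(d^2M-d)\le d^2M-1.$$

Since $C_j\times\mathcal V$ is projective, the projection of $\mathcal I_j$ to $\mathbb C^{d\times dM}$ is an algebraic set, and by the dimension bound it is proper. The sets $\{\det B(a^j)=0\}$ are also proper algebraic sets.

The union of these finitely many sets lies in the zero set of a nonzero complex polynomial $h$. On real matrices, $|h|^2$ is a nonzero real polynomial, and Condition 1 holds wherever it does not vanish. ∎

### A.4 Proof of Theorem 2

By Lemma 2(a), the weights are identified, so (A.1) holds for every observationally equivalent model. Put $H(w)=B(a(w))$. By Assumption 1(iii), $\det H\not\equiv0$.

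**Sufficiency.** For an observationally equivalent model, put $\tilde H(w)=\tilde B(a(w))$. The identity $HH'=\tilde H\tilde H'$ holds for $w>0$, and hence as an identity of rational functions. The real rational matrix $Q=H^{-1}\tilde H$ is thus orthogonal at all but finitely many real points. Its entries are bounded by one there, so it has no pole on the real line or at infinity.

By Lemma A.1 and (3.5), $Q$ has no nonreal pole either. It is therefore constant, and (3.3) follows from Lemma 1 and the linear independence of the weights.

**Necessity.** Suppose that (3.5) fails at $(w_0,v)$. Extend $v$ to $\mathbb C^d$ by placing $d-k$ zeros in front, and scale it so that $\bar v'v=1$. Then $H(w_0)v=0$ and $H(\bar w_0)\bar v=0$. Since $v'v=0$, the vectors $v$ and $\bar v$ are orthonormal in the Hermitian inner product. Define

$$\beta(w)=\frac{w-\bar w_0}{w-w_0},\qquad U(w)=I_d+(\beta(w)-1)v\bar v'+(\beta(w)^{-1}-1)\bar vv'.$$

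The matrix $U(w)$ multiplies $v$ by $\beta(w)$, multiplies $\bar v$ by $\beta(w)^{-1}$, and fixes their Hermitian orthogonal complement. For real $w$, we have $|\beta(w)|=1$, so $U(w)$ is real and unitary. It is thus an orthogonal matrix that acts only on the last $k$ coordinates. It is not constant on any interval.

The poles of $U$ at $w_0$ and $\bar w_0$ cancel in the product $HU$, and $U(\infty)=I_d$. The entries of $HU$ are therefore real rational functions that are bounded at infinity and have no poles other than simple ones at $-\kappa_1,\dots,-\kappa_{M-1}$. By partial fractions, the space of such functions has the basis $1,G_1,\dots,G_{M-1}$, and hence also the basis $a_1(w),\dots,a_M(w)$. Consequently, there are real matrices $\tilde B_m$ such that

$$\tilde B(a(w))=H(w)U(w).$$

Comparing residues gives $\tilde B_{m+1}-\tilde B_m=(B_{m+1}-B_m)U(-\kappa_m)$. If we keep the autoregressive parameters, adjacent regimes thus remain distinct.

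Put $\tilde e_t=U(e^{\gamma z_t})'e_t$, where $z_t$ is the switching variable at time $t$. The new model generates the same process. It satisfies Assumption 1, because the rotation is orthogonal and $\mathcal F_{t-1}$-measurable. Under Assumption 2, the rotation acts only on the standard Gaussian block, so $\tilde e_t$ and $e_t$ have the same law given $x_t$. Since $U$ is not constant and $\det H\not\equiv0$, (3.3) fails.

**Two regimes.** Here $a(w)=(\kappa_1,w)/(w+\kappa_1)$. Condition (3.5) therefore fails exactly when $B_2^Gv=\lambda B_1^Gv$ for some isotropic $v$ and some nonreal $\lambda=-\kappa_1/w$. Write $\lambda=\rho e^{\mathrm i\theta}$, and scale $v$ so that $V=[\operatorname{Re}v:\operatorname{Im}v]$ has orthonormal columns. The real and imaginary parts of the equation are then the two columns of (3.6). ∎

### A.5 Proof of Theorem 3

Apply the argument in Part 1 of Appendix A.1 at each date, at one value of $x_t$ where the conditional laws agree. Observational equivalence then implies

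$$\tilde B(a)=B(a)P_a,\qquad a\in\mathcal A,\tag{A.2}$$

for signed permutation matrices $P_a$. Since $\mathcal A$ spans $\mathbb R^M$ and $\mathbf B$ is admissible, (3.3) holds exactly when all $P_a$ are equal. Conversely, if the shocks are symmetric, every solution of (A.2) gives an observationally equivalent model with $\tilde e_t=P_{\alpha_t}'e_t$.

**Part (i).** Choose a basis $a^1,\dots,a^M$ in $\mathcal A$. For $a=\sum_m\tau_ma^m\in\mathcal A$, linearity and (A.2) give

$$\sum_m\tau_mB(a^m)(P_a-P_{a^m})=0.$$

The map $\mathbf B\mapsto(B(a^1),\dots,B(a^M))$ is a linear bijection. This equation therefore confines $\mathbf B$ to a proper linear subspace, unless $P_a=P_{a^m}$ whenever $\tau_m\ne0$. There are countably many $a$ and, for each, finitely many choices of the signed permutation matrices. The union of these subspaces is thus a null set.

Outside it, each $a\in\mathcal A$ lies in the span of those basis vectors that have the same signed permutation matrix as $a$. The set $\{a:P_a=P_{a^1}\}$ and its complement then lie in the spans of disjoint parts of the basis. If $\mathcal A$ is not separable, the complement is empty.

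If $\mathcal A$ is separable, let $T$ be the linear map that equals the identity on the span of one part and minus the identity on the span of the other. Then $\tilde B(a)=B(Ta)$ solves (A.2), with $P_a=I_d$ on the first part and $P_a=-I_d$ on the second.

**Part (ii), sufficiency of $2M$ vectors.** Let $W\in\mathbb R^{2M\times M}$ have rows $a_1',\dots,a_{2M}'$, which for now are arbitrary vectors. There are finitely many tuples $(P_1,\dots,P_{2M})$ of signed permutation matrices, so we may fix one. We show that, for almost every $W$, the equations $\tilde B(a_t)=B(a_t)P_t$ with $B(a_1)$ invertible imply $\tilde B_m=B_mP_1$ for all $m$.

*Step 1.* For $\Theta,\tilde\Theta\in\mathbb R^{M\times d}$, let $\Phi_W(\Theta,\tilde\Theta)$ be the $2M\times d$ matrix whose $t$th row is

$$a_t'\tilde\Theta-a_t'\Theta P_t.$$

This defines a linear map $\Phi_W$ that also depends linearly on $W$. Call $W$ *rich* if the map $E_W(\Theta,\tilde\Theta)=a_1'\Theta$ sends $\ker\Phi_W$ onto $\mathbb R^{1\times d}$.

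Given a solution $(\mathbf B,\tilde{\mathbf B})$, let $\Theta^{(i)}$ stack the $i$th rows of $B_1,\dots,B_M$, and define $\tilde\Theta^{(i)}$ in the same way. Then $(\Theta^{(i)},\tilde\Theta^{(i)})\in\ker\Phi_W$, and its image under $E_W$ is the $i$th row of $B(a_1)$. A solution with $B(a_1)$ invertible can therefore exist only if $W$ is rich.

Richness means that $\operatorname{rank}(\Phi_W,E_W)=\operatorname{rank}\Phi_W+d$, where $(\Phi_W,E_W)$ is the stacked map. Both ranks take their maximal values outside a proper algebraic set. Hence either almost no $W$ is rich or almost every $W$ is rich. In the first case there is nothing to prove, so assume the second.

*Step 2.* For $W$ of rank $M$, richness depends only on the column space. Indeed, replacing $W$ by $WT$ with $T$ invertible is offset by replacing $(\Theta,\tilde\Theta)$ by $(T^{-1}\Theta,T^{-1}\tilde\Theta)$.

Let the columns of $W_\perp\in\mathbb R^{2M\times M}$ span the orthogonal complement of the column space of $W$. Taking complements preserves the rotation-invariant measure on the $M$-dimensional subspaces of $\mathbb R^{2M}$. Thus, for almost every $W$, the matrix $W_\perp$ is rich and $\Phi_W$ has maximal rank. Fix such a $W$.

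Let $\lambda\in\mathbb R^d$. Since $W_\perp$ is rich and $P_1$ is invertible, there is $(\Xi,\tilde\Xi)\in\ker\Phi_{W_\perp}$ such that $\Lambda=W_\perp\tilde\Xi$ has first row $\lambda'$. The $t$th row of $\Lambda$ is the $t$th row of $W_\perp\Xi$ multiplied by $P_t$. Because the $P_t$ are orthogonal and $W_\perp'W=0$, the Frobenius inner product satisfies

$$\langle\Lambda,\Phi_W(\Theta,\tilde\Theta)\rangle=\langle W_\perp\tilde\Xi,W\tilde\Theta\rangle-\langle W_\perp\Xi,W\Theta\rangle=0$$

for all $(\Theta,\tilde\Theta)$. Hence every $\lambda'$ is the first row of some $\Lambda$ orthogonal to the range of $\Phi_W$.

*Step 3.* Let $\eta=(\Theta,\tilde\Theta)\in\ker\Phi_W$ and $Z\in\mathbb R^{2M\times M}$. We claim that $\Phi_Z\eta$ lies in the range of $\Phi_W$. Otherwise, choose $\eta_1,\dots,\eta_n$ whose images under $\Phi_W$ form a basis of that range. For small $\epsilon\ne0$, the $n$ elements $\Phi_{W+\epsilon Z}\eta_i$ and the element $\Phi_{W+\epsilon Z}\eta=\epsilon\Phi_Z\eta$ would be linearly independent. This contradicts the maximality of the rank.

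Take $Z$ with an arbitrary first row $u'$ and all other rows zero. The claim and Step 2 give

$$0=\langle\Lambda,\Phi_Z\eta\rangle=u'(\tilde\Theta-\Theta P_1)\lambda$$

for all $u$ and $\lambda$. Thus $\tilde\Theta=\Theta P_1$ throughout $\ker\Phi_W$. By Step 1, $\tilde B_m=B_mP_1$ for all $m$.

Finally, the null set of $W$ at which the implication fails is invariant under positive rescaling of each row. By Fubini's theorem, its intersection with the product of the $2M$ simplices is null in that product.

**Part (ii), failure with $2M-1$ vectors.** Split $\mathcal A$ into two sets $\mathcal A_1$ and $\mathcal A_2$ of size $M-1$ and one further vector $a^*$. For $j=1,2$, let $f_j$ be the linear form that vanishes on $\mathcal A_j$ and has $f_j(a^*)=1$. Any $M$ of the vectors are linearly independent, so $f_j$ exists and has no other zero in $\mathcal A$. With $\sigma(a)=\sum_ma_m$, define

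$$\begin{aligned}B(a)&=\operatorname{diag}\big(f_2(a)I_2-f_1(a)J,\ \sigma(a)I_{d-2}\big),\\ \tilde B(a)&=\operatorname{diag}\big(f_2(a)I_2+f_1(a)J,\ \sigma(a)I_{d-2}\big).\end{aligned}\tag{A.3}$$

On $\mathcal A$, we have $\det B(a)=f_1(a)^2+f_2(a)^2>0$. The leading block of $B(a)^{-1}\tilde B(a)$ is $I_2$ on $\mathcal A_1$, $-I_2$ on $\mathcal A_2$, and $J$ at $a^*$. Hence (A.2) holds with unequal $P_a$.

**Part (iii).** Write $a=(1-s,s)$, and let $b_j(s)$ and $\tilde b_j(s)$ be the columns of $B(a)$ and $\tilde B(a)$. For $u\in\mathbb R^d$ and $n\in\{2,4\}$, the expression

$$\sum_{j=1}^d(u'\tilde b_j(s))^n-\sum_{j=1}^d(u'b_j(s))^n$$

is a polynomial in $s$ of degree at most four. By (A.2), it has five zeros, so it vanishes identically.

For all but finitely many real $s$, the matrix $Q(s)=B(a)^{-1}\tilde B(a)$ exists. Taking $u'$ to be the $i$th row of $B(a)^{-1}$ gives

$$\sum_jQ_{ij}(s)^2=\sum_jQ_{ij}(s)^4=1.$$

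Every row of $Q(s)$ is therefore a signed unit vector. So $Q(s)$ takes finitely many values, and it takes the same value $Q$ at two distinct points. Linearity gives $\tilde B_m=B_mQ$ for $m=1,2$, and hence $P_a=Q$ for all $a\in\mathcal A$.

For four weight vectors, take $s\in\{0,\frac13,\frac12,1\}$ and use (A.3) with $f_1(a)=2a_2-a_1$ and $f_2(a)=a_1$. The leading block of $B(a)^{-1}\tilde B(a)$ equals $-J$, $I_2$, $J$, and $-I_2$ at these four points. With symmetric shocks, this $\mathbf B$ is not identified. ∎

### A.6 Proof of Corollary 1

Theorem 1(ii) gives $\tilde B_m=B_mQ$ with $Q$ orthogonal. In (a), $B_1$ and $\tilde B_1$ are Cholesky factors of the same matrix, so $Q=I_d$. In (b), $\tilde e_t$ is distributed as $Q'e_t$. The argument in Part 1 of Appendix A.1, applied to the unconditional laws, then gives $Q\in\mathcal Q_0$.

For the last statement, fix the chain constructed in the proof of Theorem 1(iii). The set of $\mathbf B$ that satisfy Condition 1 with this chain is the complement of a proper algebraic set, so it contains a point with $B_1$ invertible. It is also invariant under $\mathbf B\mapsto L\mathbf B$ for invertible $L$, so it contains a point with any prescribed invertible $B_1$. For that $B_1$, the exceptional values of $(B_2,\dots,B_M)$ therefore lie in a proper algebraic set, which is null. ∎
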